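# Automata Cascades: Polynomial-Time Learning and Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of $d$ prime automata can have exponentially many states. Ronca, Knorozova and De Giacomo showed that its sample complexity is nevertheless almost linear in $d$, and they asked for learning algorithms. In the worst case no efficient algorithm exists, assuming one-way functions. We show that the worst case is fragile. Take any simple cascade of bounded degree over $k$ letters, made of flip-flops and groups of bounded size, with any wiring and any depth. If $O(\log d)$ designated letters act at random, or are randomly perturbed, then with high probability the cascade is learned exactly, in polynomial time, from $O(dk)$ membership queries. The learner observes only the final output, receives no counterexamples, and returns a cascade. In particular, once the alphabet has logarithmic size, almost every such cascade is efficiently learnable within the known statistical bound. Both quantities are optimal up to constant factors: $\Omega(dk)$ queries are necessary, and with a small multiple of $\log d$ random letters the problem remains hard.

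## 1 Introduction

Learning an automaton means recovering a system with memory from its input-output behaviour. The classical algorithms pay for every state (Angluin 1987). A system of $d$ interacting parts typically has a number of states exponential in $d$, so these algorithms become unusable as parts are added.

Ronca, Knorozova and De Giacomo (2023), henceforth RKD, propose to learn *automata cascades* instead. A cascade is a feed-forward network of small automata. By the theorem of Krohn and Rhodes (1965), flip-flops and simple groups suffice as components. RKD prove that the data needed to learn a cascade grows almost linearly with the number of components. Their argument counts hypotheses and gives no efficient way to find one, and they name the design of algorithms as the next step. The difficulty is that the components are hidden. A cascade can evaluate any Boolean circuit, including a pseudorandom function.

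We show that hard cascades are exceptional, and we determine how much randomness removes them. *A logarithmic number of random letters makes every simple prime cascade of bounded degree exactly learnable in polynomial time, with a number of queries linear in the number of components times the number of letters.* An adversary may choose the primes, the wiring and the action of all other letters. The learner is told none of these. We also prove that the number of queries and the number of random letters are both of the right order.

The algorithm overcomes two obstacles. First, the behaviour of a cascade does not determine its individual components. We show that it does determine the joint states of certain dependency sets, and that these can be found by working backwards from the output. Second, reading a hidden component through its successors costs a constant factor per layer, which is exponential in the depth. We show that the part of the cascade already learned can be used to carry one hidden bit to the output with a single query, at any depth.

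We use the following running example.

**Example 1.** Consider a chain of $d$ counters modulo 2, of which only the last is visible. On each letter, every counter adds a bit that depends on the letter and on the preceding counter. Suppose that the letters $0$ and $1$ add their own value to the first counter, and add each counter to the next. Then the minimal automaton has $2^d$ states, whatever the other letters do.

All proofs are in the appendix.

## 2 Preliminaries

**Notation.** We write $[1,d]$ for $\{1,\dots,d\}$ and $\log$ for $\log_2$. Given sets $Q_1,\dots,Q_d$ and $S\subseteq[1,d]$, let $Q_S=\prod_{i\in S}Q_i$. The restriction of a tuple $x$ to $S$ is $x_S$.

**Learning from Queries.** The target is a function $f$ on $\Sigma^*$. A *membership query* on a string $w$ returns $f(w)$. By "query" we always mean a membership query. Learning is *exact* if the hypothesis agrees with $f$ on all strings. An *equivalence query* submits a hypothesis and returns a string on which it is wrong, if there is one.

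**Learning from Samples.** A *PAC learner* receives labelled strings drawn independently from an unknown distribution. For our lower bounds we ask only that, with probability at least $3/4$, it return an efficiently evaluable hypothesis with error at most $1/4$. When the target is random, success probabilities include the draw of the target.

## 3 Automata Cascades

### 3.1 Components

**Definition 1.** A *core* $\langle\Pi,Q,\delta\rangle$ has an internal alphabet $\Pi$, a finite set $Q$ of at least two states, and a transition function $\delta:Q\times\Pi\to Q$. It is of one of three kinds.

- A *flip-flop* has $Q=\{0,1\}$ and internal letters set, reset and read, which send $q$ to $1$, $0$ and $q$.
- A *group* has $\Pi=Q=G$ for a finite group $G$, and $\delta(q,g)=qg$.
- A *register* has $\Pi=Q$ and $\delta(q,\pi)=\pi$.

This includes all prime automata and all counters. The algorithm uses only the following two properties.

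**Proposition 1.** *Every core satisfies:*

*(P1) For all $q,r\in Q$ there is $\pi$ with $\delta(q,\pi)=r$.*

*(P2) For all $q,q'\in Q$, the sets $\{\delta(q',\pi)\mid\delta(q,\pi)=r\}$, for $r\in Q$, are pairwise distinct.*

**Definition 2.** A *cascade* over $\Sigma$ has components $i\in[1,d]$. Component $i$ has a core $\langle\Pi_i,Q_i,\delta_i\rangle$, an initial state, a *dependency set* $J_i\subseteq[1,i-1]$, and for each letter $a$ a *table* $\phi_{i,a}:Q_{J_i}\to\Pi_i$. Letters act on *configurations* $x\in Q_{[1,d]}$ by
$$(x\cdot a)_i=\delta_i\big(x_i,\phi_{i,a}(x_{J_i})\big).$$
We write $x(w)$ for the configuration reached on $w$ from the initial one. The cascade implements $f(w)=x(w)_d$.

These are the simple cascades of RKD, and the tables of a component make up its input function. RKD also give the last component an output function. That case is obtained by appending a register that stores the output.

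Throughout, $k=|\Sigma|$, every component has at most $n$ states, and every dependency set has at most $m$ elements, where $m\ge1$. We put $s=m+m^2$.

### 3.2 Rich Cascades and Random Letters

The algorithm relies on one deterministic condition.

**Definition 3.** A cascade is *rich* with respect to $T\subseteq\Sigma\times\Sigma$ if the following holds. Take any set $Z$ of at most $s$ components and any $z\in Q_Z$. Take any set $S$ of at most $m$ components and any tables $\psi_i:Q_{J_i}\to\Pi_i$ for $i\in S$. Then some $(b,a)\in T$ satisfies
$$x(b)_Z=z\qquad\text{and}\qquad\phi_{i,a}=\psi_i\ \text{ for all } i\in S.$$

The two letters may do anything on the remaining components. The learner is not told which pair meets which requirement.

**Definition 4.** A random letter is *$p$-diverse* if, for any set of at most $s$ components and any choice of tables for them, it has those tables with probability at least $p$.

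For instance, start from an arbitrary letter. Independently with probability $\sigma$, replace each table entry by a uniformly random internal letter. Since $|\Pi_i|\le n+1$, the result is $p$-diverse for $p=(\sigma/(n+1))^{sn^m}$, which does not depend on $d$. For $\sigma=1$ we call the letter *uniformly random*.

## 4 Query Complexity of Automata Cascades

### 4.1 Results for Finite Alphabets

**Theorem 1.** *There is a deterministic algorithm that, given $\Sigma$ and $T$, exactly learns every cascade that is rich with respect to $T$. It runs in time polynomial in $d$ and $k$, and asks at most*
$$n^{O(m^2)}\cdot d\cdot(k+|T|)$$
*queries, each of length at most $d+2$. It returns a cascade of at most $d+1$ automata, each with at most $n^m$ states and reading at most $m$ others.*

The returned automata need not be prime. Each of them tracks the joint state of at most $m$ components of the target.

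**Theorem 2.** *Fix any cores, initial states and dependency sets. Let $\Sigma$ contain $k_0$ designated letters that are independent and $p$-diverse, where*
$$k_0\ \ge\ 2+2p^{-2}\big(2s\ln(d+1)+2sn^m\ln(n+1)+\ln(1/\eta)\big).$$
*Let the other letters be arbitrary, and let $T$ consist of $\lfloor k_0/2\rfloor$ disjoint pairs of designated letters. With probability at least $1-\eta$ the cascade is rich with respect to $T$.*

*Hence, for fixed $m$, $n$ and $p$, it suffices to have $O(\log(d/\eta))$ such letters for the cascade to be learned exactly, in polynomial time, with $O(dk)$ queries.*

A learner that does not know which letters are random can take $T=\Sigma\times\Sigma$, at the cost of $O(dk^2)$ queries. Taking all letters uniformly random gives the following.

**Corollary 1.** *For all $m,n$ there is a constant $C$ such that the following holds for $d\ge2$ and $k\ge C\log d$. For every choice of cores, initial states and dependency sets, all but a fraction $1/d$ of the choices of tables give a cascade that is learned exactly, in polynomial time, with $O(dk)$ queries.*

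### 4.2 Lower Bounds

A component is *relevant* if it is the last one or belongs to the dependency set of a relevant component.

**Theorem 3.** *In the setting of Corollary 1, with $C$ large enough, let all components be relevant and all letters uniformly random. Every learner that identifies $f$ from membership queries with probability at least $1/2$ needs $\Omega(dk)$ queries, even if it knows everything except the tables.*

**Theorem 4.** *Consider cascades of flip-flops with $m=2$, whose alphabet consists of two adversarial letters and $\lfloor(\log d)/20\rfloor$ uniformly random letters.*

*(i) For infinitely many $d$, exact learning from membership queries with probability $1/2$ requires $2^{\Omega(d)}$ queries.*

*(ii) If one-way functions exist, there is no polynomial-time PAC learner, even with membership queries.*

*(iii) If one-way functions exist, there is no polynomial-time PAC learner without queries, even when the number of random letters is raised to any polynomial in $d$.*

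### 4.3 Implications and Limits of the Results

Theorems 2 and 4 place the threshold for efficient learning at $\Theta(\log d)$ random letters. Part (iii) shows that queries cannot be replaced by samples from an arbitrary distribution.

For fixed $m$ and $n$, Theorem 5 of RKD bounds the sample complexity of our class by $O(d(k+\log d))$. This is $O(dk)$ in our range. The algorithm thus attains their statistical bound in polynomial time, with a hypothesis that is correct on strings of every length.

These targets are beyond the reach of algorithms that are polynomial in the number of states or in the rank of the Hankel matrix. In Appendix A.8, let $F$ test whether the two halves of its input are equal. The resulting Hankel matrix contains an identity matrix of order $2^{\Omega(d)}$, and adding letters preserves that submatrix.

The proofs of Theorems 1 and 2 use acyclicity only to show that the hypothesis is acyclic. So they also apply to networks with feedback. A register that reads its own state can have any transition function, so they cover all synchronous networks of small automata with bounded in-degree.

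There are two limits. The constant in front of $\log d$ is doubly exponential in $m$, so the result is asymptotic. Also, a hand-written task in which each letter touches a single component is not rich by itself. We treat such tasks in Section 4.5.

### 4.4 Results for Infinite Alphabets

RKD also consider letters such as video frames, processed by input functions from an infinite class.

**Theorem 5.** *Let $\Sigma$ be possibly infinite, and suppose the cascade is rich when restricted to a finite $\Sigma_0\subseteq\Sigma$. After the algorithm has been run on $\Sigma_0$, the hypothesis can be extended correctly to any further letter with at most $n^{m+s}(d+1)$ queries.*

The target need not be random here. If letters can be sampled from a $p$-diverse distribution, Theorem 2 says that a small sample serves as $\Sigma_0$. Theorem 5 then labels any letter with its action on every component of the hypothesis. What remains is ordinary supervised classification of single letters.

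### 4.5 Results for Sparse Cascades

For tasks with one letter per subtask, counterexamples can take the place of randomness.

**Theorem 6.** *Suppose that all components have two states, and that each letter can change only one fixed component. Suppose that the configurations in which it does so are defined by a CNF with at most $t\ge1$ literals per clause. Dependency sets may have any size. Then, given only $\Sigma$ and $t$, the target is learned exactly from membership and equivalence queries with at most $(k+1)^{t+1}$ counterexamples. The time is polynomial in this number and in their length.*

The sequence tasks of RKD have this form with $t=2$, since a two-term DNF is a 2-CNF.

## 5 The Learning Algorithm

In this section the cascade is rich. We first explain why the algorithm does not look for single components.

**Example 2.** Suppose two counters modulo 2 have the same dependency set and are read by the same components. Replacing their states $(x_1,x_2)$ by $(x_1,x_1+x_2)$ and adjusting the tables gives another cascade that implements the same function.

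**Definition 5.** A *view* with *support* $S\subseteq[1,d]$, where $|S|\le m$, is a function $V$ on configurations such that $V(x)=V(y)$ if and only if $x_S=y_S$. We write $V(w)$ for $V(x(w))$. The *signature* of $V$ is the list $(V(b))_{b\in\Sigma}$. Its *matrix* is $M_V(b,a)=V(ba)$.

The learner never sees supports. It holds a view through its signature. This determines the view, since by richness every element of $Q_S$ has the form $x(b)_S$.

**Lemma 1.** *The matrix of a view can be computed from at most $2n^sk+|T|$ adaptively chosen entries.*

**Lemma 2.** *Let $V$ have support $S$. From its signature and matrix one can compute, without queries:*

*(i) the signatures of views $W_1,\dots,W_r$, with $r\le m$, whose supports are nonempty sets of the form $J_j$ with $j\in S$ and have union $\bigcup_{j\in S}J_j$;*

*(ii) a rule giving $V(x\cdot a)$ from $a,V(x),W_1(x),\dots,W_r(x)$, valid for all $x$ and $a$.*

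We call $W_1,\dots,W_r$ the *parents* of $V$. To *expand* a view is to compute its matrix, parents and rule. The algorithm is a breadth-first search.

1. Create the *root* view $x\mapsto x_d$, of level $0$. Obtain its signature with $k$ queries.
2. For $h=0,1,2,\dots$, expand every view of level $h$. If the signature of a parent partitions $\Sigma$ in the same way as that of an existing view, use the existing view as that parent. Otherwise add the parent with level $h+1$. Stop when all views are expanded.
3. Evaluate all views on the empty string, in order of level. Return one automaton per view, with its rule as transition function. The output is the value of the root.

Steps 2 and 3 have to evaluate hidden views.

**Example 3.** In the chain of Example 1, let $a$ add counter $i-1$ to counter $i$. Then $x(w)_{i-1}=x(wa)_i-x(w)_i$. Reading a counter at distance $h$ from the output by iterating this identity may take $2^h$ queries.

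Suppose instead that we know the tables of the last $h$ counters and their states after $w$. Append $a_1\dots a_h$, where $a_j$ adds counter $d-h+j-1$ to the next one. The unknown bit advances one position per letter, and everything ahead of it can be simulated. So a single query returns the unknown bit plus a known quantity.

The next lemma does the same for all cores and all wirings.

**Lemma 3.** *Suppose all views of level less than $h$ are expanded, and their values on a string $w$ are known. Then the value on $w$ of any view of level $h$ can be found with fewer than $n^m$ queries, each of length at most $|w|+h$.*

## 6 Related Work

The closest work is RKD, whose sample bound we make algorithmic. Moerman (2018) learns direct products whose components are separately observable, and leaves cascade products as future work. Labbaf et al. (2023), Neele and Sammartino (2023) and Henry et al. (2025) learn parallel compositions, whose components interleave or synchronise on shared letters. Fujinami et al. (2025) learn networks in which components read each other, but their learner knows the wiring and queries components directly. We know of no earlier polynomial bound for general cascades of unbounded depth with hidden components.

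Rivest and Schapire (1994) and Beimel et al. (2000) learn some automata with exponentially many states. Their bounds are at least the Hankel rank. Learning random automata goes back to Trakhtenbrot and Barzdin (1973), and Cheng (2026) gives a passive learner. These results are polynomial in the number of states. Deep circuits can be learned when values may be injected into hidden wires (Angluin et al. 2009), or when labels for intermediate levels are supplied (Daniely 2026).

Several ingredients are borrowed. The random model follows semi-random and smoothed analysis (Blum and Spencer 1995; Spielman and Teng 2004). Richness is a variant of universal test sets (Seroussi and Bshouty 1988). Lemma 1 is an observation-table argument in the style of Angluin (1987). Example 3 resembles the recovery of cells of a cellular automaton from one of its columns (Meier and Staffelbach 1991). Hardness of learning from pseudorandom functions is classical (Goldreich, Goldwasser and Micali 1986). Theorem 6 combines the closure algorithm (Helmbold, Sloan and Warmuth 1990) with the counterexample analysis of Rivest and Schapire (1993).

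## 7 Conclusion

The statistical advantage of cascades can be obtained in polynomial time once a logarithmic number of letters are random, and in general not before. It remains open whether cascades over a constant alphabet are efficiently learnable when all letters are random. Theorem 4 does not settle this, since it uses two adversarial letters.

## References

- Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75.
- Angluin, D.; Aspnes, J.; Chen, J.; and Wu, Y. 2009. Learning a circuit by injecting values. *J. Comput. Syst. Sci.* 75.
- Beimel, A.; Bergadano, F.; Bshouty, N.; Kushilevitz, E.; and Varricchio, S. 2000. Learning functions represented as multiplicity automata. *J. ACM* 47.
- Blum, A.; and Spencer, J. 1995. Coloring random and semi-random k-colorable graphs. *J. Algorithms* 19.
- Cheng, Y. 2026. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
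- Daniely, A. 2026. Deep networks learn deep hierarchical models. arXiv:2601.00455.
- Fujinami, H.; Waga, M.; An, J.; Suenaga, K.; Yanagisawa, N.; Iseri, H.; and Hasuo, I. 2025. Componentwise automata learning for system integration. arXiv:2508.04458.
- Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *J. ACM* 33.
- Håstad, J.; Impagliazzo, R.; Levin, L.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28.
- Helmbold, D.; Sloan, R.; and Warmuth, M. 1990. Learning nested differences of intersection-closed concept classes. *Mach. Learn.* 5.
- Henry, L.; Mousavi, M. R.; Neele, T.; and Sammartino, M. 2025. Compositional active learning of synchronizing systems through automated alphabet refinement. *CONCUR*.
- Krohn, K.; and Rhodes, J. 1965. Algebraic theory of machines I. *Trans. AMS* 116.
- Labbaf, F.; Groote, J. F.; Hojjat, H.; and Mousavi, M. R. 2023. Compositional learning for interleaving parallel automata. *FoSSaCS*.
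- Meier, W.; and Staffelbach, O. 1991. Analysis of pseudo random sequences generated by cellular automata. *EUROCRYPT*.
- Moerman, J. 2018. Learning product automata. *ICGI*. arXiv:1705.02850.
- Neele, T.; and Sammartino, M. 2023. Compositional automata learning of synchronous systems. *FASE*.
- Rivest, R.; and Schapire, R. 1993. Inference of finite automata using homing sequences. *Inf. Comput.* 103.
- Rivest, R.; and Schapire, R. 1994. Diversity-based inference of finite automata. *J. ACM* 41.
- Ronca, A.; Knorozova, N. A.; and De Giacomo, G. 2023. Automata cascades: Expressivity and sample complexity. *AAAI*. arXiv:2211.14028.
- Seroussi, G.; and Bshouty, N. 1988. Vector sets for exhaustive testing of logic circuits. *IEEE Trans. Inf. Theory* 34.
- Spielman, D.; and Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM* 51.
- Trakhtenbrot, B.; and Barzdin, Y. 1973. *Finite Automata: Behavior and Synthesis*. North-Holland.

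## A Proofs

### A.1 Basic Propositions

*Proof of Proposition 1.* Property (P1) is immediate. For (P2), the set attached to $r$ is $\{q'q^{-1}r\}$ in a group. It is $\{r\}$ in a register, and also in a flip-flop with $q=q'$. In a flip-flop with $q\ne q'$, it is $\{0,1\}$ for $r=q$ and $\{q'\}$ for $r=q'$. ∎

Write $J(S)=\bigcup_{i\in S}J_i$ and $\hat S=S\cup J(S)$. If $|S|\le m$, then $|\hat S|\le s$. The tuple $(x\cdot a)_S$ depends only on $x_{\hat S}$ and on the tables of $a$ on $S$.

Richness has two consequences.

- **(R1)** If $|Z|\le s$, every element of $Q_Z$ equals $x(b)_Z$ for some letter $b$.
- **(R2)** If $|S|\le m$, every choice of tables on $S$ is that of some letter.

For letters $b,b'$, write $b\equiv_K b'$ if $x(b)_K=x(b')_K$.

**Proposition 2.** *We have ${\equiv_{K\cup K'}}={\equiv_K}\cap{\equiv_{K'}}$. If the cascade is rich and $|K\cup K'|\le s$, then $K\subseteq K'$ if and only if ${\equiv_{K'}}\subseteq{\equiv_K}$.*

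*Proof.* The first claim and the forward implication are clear. If $i\in K\setminus K'$, then (R1) gives two letters whose configurations agree on $K'$ and differ at $i$. ∎

In particular, two views have the same support exactly when their signatures partition $\Sigma$ in the same way.

### A.2 Proof of Lemma 1 (Completing a Matrix)

Let $M$ be the matrix of a view with support $S$. Row $b$ depends only on $x(b)_{\hat S}$, so there are at most $n^s$ distinct rows.

Read all entries indexed by $T$. Maintain a set $A$ of columns, initially empty, each of which is read in full. Divide the rows into classes according to their entries in $A$. Each class has a representative row, which is read in full and remains a representative when classes split. Let $\bar b$ be the representative of $b$.

While some $(b,a)\in T$ has $M(b,a)\ne M(\bar b,a)$, add $a$ to $A$. Each such step splits a class, and there are at most $n^s$ classes. So at most $n^s$ columns and $n^s$ rows are read.

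At the end, take any $(b,a)\in\Sigma\times\Sigma$. By richness there is $(b',a')\in T$ such that $x(b')$ agrees with $x(b)$ on $\hat S$, and $a'$ has the same tables as $a$ on $S$. Rows $b$ and $b'$ are equal, so they have the same representative. Columns $a$ and $a'$ are equal too. Therefore
$$M(b,a)=M(b',a')=M(\bar b,a')=M(\bar b,a),$$
and the last entry has been read. ∎

### A.3 Proof of Lemma 2 (Finding the Parents)

For the analysis, identify the values of $V$ with $Q_S$. The learner will only compare values for equality. For letters $b,b'$ let
$$D(b,b')=\{i\in S\mid x(b)_{J_i}\ne x(b')_{J_i}\}.$$

*Step 1: comparing the sets $D(b,b')$.* From the matrix, compute the relation
$$R=\{(M_V(b,a),M_V(b',a))\mid a\in\Sigma\}.$$
The pair $(x(ba)_i,x(b'a)_i)$ depends on $a$ only through $\phi_{i,a}$. By (R2) these tables range independently over all possibilities. Hence $R$ is a product of relations $R_i\subseteq Q_i\times Q_i$, for $i\in S$. There are two cases.

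- If $i\in D(b,b')$, the two configurations consult different entries of the table. By (P1), $R_i=Q_i\times Q_i$.
- Otherwise they consult the same entry, and $R_i=\{(\delta_i(x(b)_i,\pi),\delta_i(x(b')_i,\pi))\mid\pi\in\Pi_i\}$.

For $u\in Q_S$ let $R[u]=\{v\mid(u,v)\in R\}$, so that $R[u]=\prod_i R_i[u_i]$. All factors are nonempty by (P1). So $R[u]=R[u']$ if and only if $R_i[u_i]=R_i[u'_i]$ for all $i$. In the first case this always holds. In the second case, by (P2), it holds exactly when $u_i=u'_i$.

The learner can therefore compute
$$E(b,b')=\{(u,u')\mid R[u]=R[u']\},$$
and this is the relation of agreeing on $S\setminus D(b,b')$. Since every component has at least two states,
$$E(b,b')\subseteq E(c,c')\iff D(b,b')\subseteq D(c,c').\tag{1}$$

*Step 2: unions of dependency sets.* For letters $c,c'$ let $K(c,c')=J(S\setminus D(c,c'))$. The right side of (1) says that $x(b)$ and $x(b')$ agree on $J_i$ for every $i\in S\setminus D(c,c')$. That is, it says $b\equiv_{K(c,c')}b'$. So the learner can compute $\equiv_K$ for every member $K$ of
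$$\mathcal K=\{K(c,c')\mid c,c'\in\Sigma\}.$$

Every member of $\mathcal K$ is a union of sets $J_j$ with $j\in S$. Moreover, each such $J_j$ is itself a member. To see this, use (R1) to choose $c,c'$ whose configurations agree on $J_j$ and differ at every component of $J(S)\setminus J_j$. Then $S\setminus D(c,c')=\{i\in S\mid J_i\subseteq J_j\}$, so $K(c,c')=J_j$.

*Step 3: selecting the parents.* Call $K\in\mathcal K$ *irreducible* if it is not the union of the members of $\mathcal K$ properly contained in it. The empty set is not irreducible.

By Step 2, an irreducible member equals $J_j$ for some $j\in S$, so there are at most $m$ of them. By induction on size, every member is a union of irreducible ones. So the irreducible members have union $J(S)$.

All members lie in $J(S)$, which has at most $s$ elements. By Proposition 2, inclusions and unions among members can be decided from the relations $\equiv_K$, and hence so can irreducibility. For each irreducible $K$, name the classes of $\equiv_K$ arbitrarily. By (R1) this is the signature of a unique view with support $K$. This proves (i).

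*Step 4: the rule.* The tuple $(V(x),W_1(x),\dots,W_r(x))$ determines $x_{\hat S}$. By (R1), some $x(b)$ has the same tuple. For any such $b$ we have $V(x\cdot a)=M_V(b,a)$. This proves (ii). ∎

### A.4 Proof of Lemma 3 (Reading a View)

We prove the following claim by induction on $h$, for all strings $w$.

> Given the values on $w$ of all views of level less than $h$, a view $V$ of level $h$, and two distinct values $u_1,u_2$ of $V$, one can find $e\in\{1,2\}$ with $V(w)\ne u_e$. This takes at most one query, of length at most $|w|+h$.

The lemma follows by eliminating the at most $n^m$ values of $V$ until one is left.

For $h=0$, query $w$. For $h>0$, let $U$ be a view of level $h-1$ that has $V$ as a parent, and let $S$ be the support of $U$. The support of $V$ is $J_j$ for some $j\in S$. Since $U(w)$ is known, the signatures give the sets
$$B_e=\{b\in\Sigma\mid U(b)=U(w),\ V(b)=u_e\},\qquad e=1,2.$$
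By (R1) there is a letter $b^*$ such that $x(b^*)$ agrees with $x(w)$ on $\hat S$. If $V(w)=u_e$, then $b^*\in B_e$. So if some $B_e$ is empty, we return that $e$.

Otherwise, search $M_U$ for a column $a$ that has a constant value $v_1$ on $B_1$ and a constant value $v_2\ne v_1$ on $B_2$.

Such a column exists. Choose constant tables on $S\setminus\{j\}$. On $j$, use (P1) to choose a table whose entries at the two tuples named $u_1$ and $u_2$ send the state $x(w)_j$ to different states. By (R2) some letter $a$ has these tables. For this letter $(x\cdot a)_S$ depends only on $x_S$ and $x_{J_j}$, so its column is constant on each $B_e$. The two constants differ, because the states of component $j$ differ.

For whichever column $a$ the search finds, we have
$$V(w)=u_e\ \Longrightarrow\ U(wa)=M_U(b^*,a)=v_e.\tag{2}$$

The parents of a view of level less than $h-1$ have level less than $h$. Hence the rules give, without queries, the values on $wa$ of all views of level less than $h-1$. Apply the induction hypothesis to $wa$, $U$, $v_1$ and $v_2$. It yields $e$ with $U(wa)\ne v_e$, using at most one query of length at most $|w|+h$. By (2), $V(w)\ne u_e$. ∎

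### A.5 Proof of Theorem 1 (Learning Rich Cascades)

The views created have distinct supports, by Proposition 2. Each support is $\{d\}$ or a dependency set, by Lemma 2. So there are at most $d+1$ views, and all levels are at most $d$.

When a view of level $h$ is expanded, all views of lower level are already expanded. Their values on a string $ba$ are entries of their matrices. So Lemma 3 supplies each entry requested by Lemma 1 with fewer than $n^m$ queries, of length at most $d+2$. Lemma 3 also performs Step 3. The total number of queries is at most
$$k+(d+1)\,n^m\,(2n^sk+|T|+1).$$
A view has at most $k$ values, since all of them occur in its signature. So every computation above is polynomial in $d$ and $k$. None requires knowledge of $d$, $m$, $n$ or the cores.

Complete the rules arbitrarily on tuples that occur in no configuration. By Lemma 2(ii) and induction on $w$, the automaton for a view $V$ is in state $V(w)$ after reading $w$. So the hypothesis outputs $f(w)$.

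Finally, a parent of a view with support $S$ has support $J_j$ for some $j\in S$, and $\max J_j<j\le\max S$. So the hypothesis is acyclic. ∎

### A.6 Proof of Theorem 2 (Random Letters)

The number of requirements $(Z,z,S,\psi)$ in Definition 3 is at most
$$(d+1)^s\,n^s\,(d+1)^m\,(n+1)^{mn^m}\ \le\ (d+1)^{2s}(n+1)^{2sn^m}.$$
Fix one of them, and a pair $(b,a)\in T$. By (P1), some choice of tables on $Z$ takes the initial states to $z$. So $x(b)_Z=z$ with probability at least $p$. Independently, $a$ has the tables $\psi$ with probability at least $p$.

The pairs of $T$ are independent. Hence no pair meets the requirement with probability at most $\exp(-p^2\lfloor k_0/2\rfloor)$. By the union bound and the choice of $k_0$, richness fails with probability at most $\eta$. The last claim follows from Theorem 1, since $|T|\le k$. ∎

### A.7 Proof of Theorem 3 (Number of Queries)

Take $\Sigma_0\subseteq\Sigma$ of size $\lfloor k/2\rfloor$. For $C$ large enough, the cascade restricted to $\Sigma_0$ is rich with probability at least $3/4$. Condition on tables for $\Sigma_0$ that make it so.

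Any two distinct configurations are then distinguished by a string over $\Sigma_0$. Indeed, if they differ at some $i\in J_j$, then by (P1) and (R2) some letter of $\Sigma_0$ makes them differ at $j$. As all components are relevant, we can repeat this until they differ at $d$.

Hence $f$ determines $x(a)$ for every $a\notin\Sigma_0$. The states $x(a)_i$ for these letters are independent, and there are at least $dk/2$ of them. Each takes any given value with probability at most $2/3$. So any given function is the target with conditional probability at most $(2/3)^{dk/2}$.

Once its coins are fixed, a learner asking at most $q$ queries has at most $n^q$ possible outputs. Thus
$$1/2\le 1/4+n^q(2/3)^{dk/2},$$
which gives $q=\Omega(dk)$. ∎

### A.8 Proof of Theorem 4 (Number of Random Letters)

*The construction.* Let $F:\{0,1\}^\lambda\to\{0,1\}$ be computed by a layered circuit with $N$ nodes. The inputs form layer $0$, each gate reads at most two nodes of the preceding layer, and the output gate $y_0$ is in layer $D$. We build a cascade of $d=3N$ flip-flops. The adversarial letters $0$ and $1$ act as follows.

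- The inputs form a shift register that holds the last $\lambda$ letters. It is initially zero.
- Each gate is set or reset according to its function of the nodes it reads. Initially it holds its value on the zero input.
- There are $N$ further *stages* $(z_i,y_i)$, initially zero. The flip-flop $z_i$ reads no component and keeps its state. The flip-flop $y_i$ becomes $y_{i-1}\wedge\neg z_i$.

The last component is $y_N$. After a binary string $u$, all $z_i$ are $0$. For $i\ge1$, the state of $y_i$ is $0$ if $|u|<i$. Otherwise it is $F$ applied to the content of the shift register after $\max(|u|-i-D,0)$ letters. In particular,
$$f(u0^{D+N})=F(u)\qquad\text{for }u\in\{0,1\}^\lambda.\tag{3}$$

*Barriers.* Now add $k_0=\lfloor(\log d)/20\rfloor$ uniformly random letters. Call stage $i$ a *barrier* if every random letter has set in its single entry for $z_i$, and reset in all four of its entries for $y_i$. Stages are barriers independently, each with probability $3^{-5k_0}\ge d^{-1/2}$. So a barrier exists except with probability at most $\exp(-\sqrt d/3)$.

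Let $i$ be a barrier. After the first random letter of a string we have $z_i=1$ and $y_i=0$, and every later letter preserves this. The stages after $i$ receive information from earlier components only through $y_i$. So $f(w)$ is determined by $w$, the random tables of the stages, and the states $y_1,\dots,y_N$ after the longest binary prefix of $w$. Consequently, *given those tables, any query can be answered with at most $N$ evaluations of $F$.*

*Part (i).* Let $\lambda$ be a power of two, and let $F$ be the indicator of a uniformly random point $v\in\{0,1\}^\lambda$. A layer of literals followed by a balanced tree of conjunctions gives $N=3\lambda-1$.

Consider a learner asking at most $q$ queries. Fix its coins, and fix stage tables that contain a barrier. As long as all evaluations of $F$ return $0$, the simulated run does not depend on $v$. Hence, unless $v$ is one of at most $qN$ fixed points, the learner returns one fixed hypothesis. By (3), that hypothesis is right for at most one $v$. So
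$$1/2\le(qN+1)2^{-\lambda}+\exp(-\sqrt d/3),$$
and $q=2^{\Omega(d)}$.

*Part (ii).* If one-way functions exist, there are keyed functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$, computable in polynomial time, that no probabilistic polynomial-time oracle algorithm distinguishes from a uniformly random function with non-negligible advantage (Goldreich, Goldwasser and Micali 1986; Håstad et al. 1999). They have layered circuits of polynomial size, with $N$ and $D$ independent of the key.

Suppose there is a polynomial-time PAC learner with queries. Given an oracle $F$, draw the random tables of the stages, and reject if there is no barrier. Run the learner within its time bound on the distribution of $u0^{D+N}$ with $u$ uniform. Produce its examples by (3), and answer its queries as above. Finally draw a fresh $u$, and accept if the hypothesis returns $F(u)$ on $u0^{D+N}$.

If $F=F_\kappa$, we accept with probability at least $(3/4)^2-o(1)$. If $F$ is uniformly random, the fresh point has been evaluated before only with negligible probability, so we accept with probability at most $1/2+o(1)$. Since $9/16>1/2$, this contradicts pseudorandomness.

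*Part (iii).* Use the same reduction without the barrier test. There are no queries to answer, and the examples contain no random letters. ∎

### A.9 Proof of Theorem 5 (Infinite Alphabets)

The proof of Lemma 3 uses nothing about $w$ except that $x(w)$ is a configuration. So it applies to strings over $\Sigma$, with all appended letters taken from $\Sigma_0$.

Given a new letter $a$, we extend the rules in order of level. Let $V$ have level $h$. The values of $V$ and its parents form at most $n^s$ tuples. By (R1), each of them occurs at $x(b)$ for some $b\in\Sigma_0$.

For one such $b$ per tuple, the rules already extended give the values on $ba$ of all views of level less than $h$. Lemma 3 then gives $V(ba)$ with fewer than $n^m$ queries. This is the entry of the rule for $a$ at that tuple. Summing over at most $d+1$ views gives the bound. ∎

### A.10 Proof of Theorem 6 (Sparse Cascades)

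Call an occurrence of a letter *effective* if it changes the configuration. Let $y(w)\in\mathbb F_2^\Sigma$ count the effective occurrences of each letter in $w$, modulo 2. Each $x(w)_i$ is an affine function of $y(w)$.

A clause holds exactly when the product of its negated literals vanishes. So the set $G_a$ of vectors $y$ at which $a$ is effective is the common zero set of polynomials of degree at most $t$. The same holds for the set $G_*$ of vectors at which the output is $1$.

Let $\mu(y)$ list the monomials of degree at most $t$ in $y$. There are at most $(k+1)^t$ of them. For each $a\in\Sigma\cup\{*\}$, the learner keeps a subspace $L_a$, initially zero, spanned by vectors $\mu(y)$ with $y\in G_a$. The defining polynomials of $G_a$ are linear in $\mu(y)$, so $\mu(y)\in L_a$ implies $y\in G_a$.

The hypothesis starts at $y=0$. On letter $a$ it flips $y_a$ if $\mu(y)\in L_a$. It outputs $1$ exactly when $\mu(y)\in L_*$.

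Let $a_1\dots a_\ell$ be a counterexample. Let $u_j$ be the subsequence of $a_1\dots a_j$ on which the hypothesis flips. By induction, all letters of $u_j$ are effective, and $y(u_j)$ is the state of the hypothesis after $j$ letters. Query $g(j)=f(u_ja_{j+1}\dots a_\ell)$ for $j=0,\dots,\ell$. There are two cases.

- If $g(j-1)\ne g(j)$ for some $j$, then the hypothesis skipped $a_j$, although it is effective after $u_{j-1}$. Add $\mu(y(u_{j-1}))$ to $L_{a_j}$.
- Otherwise $f(u_\ell)$ differs from the output of the hypothesis. The hypothesis outputs $1$ only on $G_*$, so $f(u_\ell)=1$ and $\mu(y(u_\ell))\notin L_*$. Add this vector to $L_*$.

Each counterexample raises the dimension of one of the $k+1$ subspaces. So there are at most $(k+1)^{t+1}$ counterexamples. ∎
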